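# The Small Weight Expansion Converges Around Every Zero-Free Binary Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We add pairwise weights $J$, of either sign and on any graph, to a reference distribution on $n$ binary units. The reference may be strongly dependent and may contain hard constraints. We assume only that its partition function stays nonzero when every bias is moved by a complex number of modulus less than $\rho\le1$. We prove that the free energy at fixed mean fields then has a convergent power series in $J$ whenever the spectral norm of $J$ is below $c\rho^2$, where $c$ is a very small absolute constant. If the inverse covariance of the reference also has bounded absolute row sums, the Gibbs free energy at fixed marginals converges too, with a smaller radius that is again independent of $n$. This is the expansion behind the TAP and Bethe approximations. For forests meeting both conditions, the error of the Bethe free energy is exponentially small in the least number of added edges on a cycle. For references that are tractable and uniformly zero-free under all real biases, such as determinantal processes and spanning trees, we obtain deterministic quasi-polynomial inference at small spectral norm.

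## 1 INTRODUCTION

Many approximate inference methods start from a model that can be solved and treat the remaining weights as small. Expanding the Gibbs free energy around independent units gives mean field theory at first order and TAP at second order (Plefka, 1982), (Georges and Yedidia, 1991). Welling and Teh (2001) eliminated the pairwise probabilities from the Bethe free energy and identified the result with the sum of all two-node terms of this expansion. They also observed that its accuracy is lost when weights are strong, and asked how direct minimization behaves under deterministic constraints. In such cases one would put the strong part of the network into the reference, as in structured mean field theory (Saul and Jordan, 1996), and expand only in the rest.

The difficulty is to know whether the series converges, and what "small" should mean. The published proofs for general weights that we know of require small row sums $\sum_j|J_{ij}|$; see (Lebowitz and Penrose, 1964) and (Barvinok, 2016). For dense weights with random signs, the row sums exceed the spectral norm by a factor of order $\sqrt n$. Each two-edge-connected diagram is controlled by the spectral norm (Mingo and Speicher, 2012), but there are factorially many diagrams, so this does not give convergence.

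Spectral conditions are known to imply rapid mixing (Bauerschmidt and Bodineau, 2019), (Eldan et al., 2022) and, for bounded row sums and biases, locality of the free energy (Montanari and Ren, 2026). These results cover a much larger range of real weights than ours, but they do not give analyticity. Zeros and deterministic algorithms have been studied for Gaussian weights at zero bias (Bencs et al., 2025), for weights of size $O(1/n)$ at zero bias (Yi, 2026), and under row-sum or tree-uniqueness conditions (Yin and Zhang, 2026). All these works start from independent units. For dependent references, Lieb and Sokal (1981) showed that adding ferromagnetic weights preserves the Lee–Yang property.

In this paper we show that the reference needs no independence, no locality and no weak coupling. It is enough that its partition function has no zeros near the given biases. Weights of arbitrary sign and small spectral norm can then be added, and the expansion converges. The proof follows a random path through complex measures, in the manner of stochastic localization (Eldan, 2013). The noise is chosen so that every unit is kept away from the zeros with certainty, however many units there are.

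## 2 CONVERGENCE OF THE EXPANSION

The units take values $x_i=\pm1$. Weights $W$ and marginals $q$ for $\{0,1\}$ units correspond to $W=4J$ and $q_i=(1+m_i)/2$. Let $\nu$ be any probability distribution on $\{\pm1\}^n$; real biases are absorbed into $\nu$. For $h\in\mathbb C^n$ and a complex symmetric matrix $J$ put

$$Z(h,J)=\sum_x\nu(x)\exp\left(h\cdot x+\tfrac12x^TJx\right).\tag{1}$$

The dot product is bilinear, $\|\cdot\|$ is the spectral norm, and $|\cdot|_\infty$ is the maximum norm. For $0<\rho\le1$ we call $\nu$ **$\rho$-zero-free** if $Z(h,0)\ne0$ whenever $|h|_\infty<\rho$.

At fixed biases there is no radius of convergence independent of $n$, even for independent units. Join an unbiased unit to $n$ units of mean $\frac12$ by weights $\tau/\sqrt n$. The spectral norm is $|\tau|$, but $Z$ vanishes near $\tau=\pi\sqrt{-1}/\sqrt n$. We therefore hold fixed the *mean fields* $\psi=h+Jm$, where $m$ is the exact mean.

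**Theorem 1** *There are absolute constants $c,C>0$ with the following property. Let $\nu$ be $\rho$-zero-free and put $r=c\rho^2$. On the domain $|\psi|_\infty<c\rho$, $\|J\|<r$ there is a holomorphic function $\Phi(\psi,J)$ with $\Phi(\psi,0)=\log Z(\psi,0)$ such that, for $m=\nabla_\psi\Phi$ and $h=\psi-Jm$,*

$$Z(h,J)=e^{\Phi-\frac12m^TJm}\neq0,\qquad \nabla_h\log Z(h,J)=m.\tag{2}$$

*The covariance $V=\nabla_h^2\log Z(h,J)$ and the functions $m,\Phi$ satisfy*

$$\|V\|\le C/\rho^2,\qquad |m|_\infty\le C/\rho,\qquad|\Phi(\psi,J)-\Phi(\psi,0)|\le Cn.\tag{3}$$

By Cauchy's estimate, the terms of order $k\ge1$ in $J$ are at most $Cn(\|J\|/r)^k$ for $\Phi$, and at most $(C/\rho)(\|J\|/r)^k$ for each mean. Near $J=0$ the implicit function theorem determines $m$ from (2). So $\Phi$ is unique, is real for real arguments, and inherits all symmetries of the model. Up to constants the hypothesis is also necessary, since (2) at $J=0$ says that $\nu$ is $c\rho$-zero-free.

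The theorem rests on a statement about polynomials. Call $P$ *multi-affine* if it has degree at most one in each variable, and write

$$P_E=\exp\Big(\tfrac12\sum_{a,b}E_{ab}\,\partial_a\partial_b\Big)P.$$

**Lemma 1** *There are absolute constants $c_0,C_0>0$ with the following property. Let $P$ be a multi-affine complex polynomial, in any number of variables, with no zeros in $|w|_\infty<1$. For $|w|_\infty<\frac14$ and complex symmetric $E$ with $\|E\|<c_0$ there is a holomorphic vector $\mu(w,E)$ such that, at the point $w-E\mu$,*

$$P_E\ne0,\qquad\nabla\log P_E=\mu,\qquad\|\nabla^2\log P_E\|\le C_0.$$

We prove the lemma in appendix A and deduce the theorem in appendix B.

## 3 RELATION TO TAP AND THE BETHE FREE ENERGY

We now fix the marginals. The Gibbs free energy and its interaction part $U$ are defined for real arguments by

$$G(m;J)=\sup_h\,[h\cdot m-\log Z(h,J)]=G(m;0)-\tfrac12m^TJm+U(m;J).\tag{4}$$

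For independent units and $J_{ii}=0$, the series for $U$ begins with the TAP term $-\frac12\sum_{i<j}J_{ij}^2(1-m_i^2)(1-m_j^2)$. Let $m^0$ and $V_0$ be the mean and covariance of $\nu$.

**Theorem 2** *Let $\nu$ be $\rho$-zero-free, and suppose that $V_0$ is invertible and every row of $V_0^{-1}$ has absolute sum at most $K$. There are $r_1,C_1>0$, depending only on $\rho$ and $K$, such that $U$ extends holomorphically to $|m-m^0|_\infty<r_1$, $\|J\|<r_1$. On this domain $|U|\le C_1n$ and $|\nabla_mU|_\infty\le C_1$.*

*Proof.* Write $\mathsf m(\psi,J)=\nabla_\psi\Phi$. By (3) and Cauchy's estimates in the maximum norm, for $|\psi|_\infty<c\rho/4$ and $\|J\|<r/2$,

$$\|D_\psi\mathsf m-V_0\|_{\infty\to\infty}+|\mathsf m(0,J)-m^0|_\infty\le C_\rho\,(|\psi|_\infty+\|J\|).$$

Choose $\delta$, and then $r_1$, small in terms of $\rho$ and $K$. The map $\psi\mapsto\psi-V_0^{-1}(\mathsf m(\psi,J)-m)$ is then a $\frac12$-contraction of $|\psi|_\infty\le\delta$. Its fixed point $\psi(m,J)$ is holomorphic.

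For real data, $h=\psi-Jm$ is real and produces the mean $m$, so it attains the supremum in (4). Hence $G=\psi\cdot m-\Phi(\psi,J)-\frac12m^TJm$, which gives the extension. It also gives $\nabla_mU=\psi(m,J)-\psi(m,0)$ and $\frac{d}{d\tau}U(m;\tau J)=-\frac12\operatorname{tr}(JV)$. Both bounds follow. ∎

Now let $\nu$ be a Boltzmann machine on a forest, and let $J$ add further edges. Let $F_b(m;J)$ be the Bethe free energy of the whole network, with the pairwise probabilities eliminated as in (Welling and Teh, 2001, Lemma 1). We normalize it so that $F_b(m;0)=G(m;0)$.

**Corollary 1** *Suppose this $\nu$ satisfies the hypotheses of Theorem 2. Let $J$ be real, vanish on the diagonal and on the forest, and have $\theta=\|J\|/r_1<1$. Suppose every cycle of the network contains at least $g\geq1$ added edges. Then, at $m=m^0$,*

$$|G-F_b|\le C_2\,n\,\theta^g,\qquad|\nabla_mG-\nabla_mF_b|_\infty\le C_2\,\theta^g .$$

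*On each added edge, the exact and the Bethe values of $\mathbf E[x_ix_j]$ at these marginals differ by at most $C_2\theta^{g-1}$. The constant $C_2$ depends only on $\rho$ and $K$.*

*Proof.* We have

$$F_b(m;J)=G(m;0)-\tfrac12m^TJm+\sum_{i<j}U_{ij},$$

where $U_{ij}$ is the function $U$ for two independent units with means $m_i,m_j$, joined by $J_{ij}$. Theorem 2 applies to each pair, since $1/(1-(m_i^0)^2)\le(V_0^{-1})_{ii}\le K$. As $U_{ij}$ has no linear term in $J_{ij}$, it and its $m$-derivatives are $O(|J_{ij}|^2)$.

Since $\sum_j|J_{ij}|^2\le\|J\|^2$, the difference $G-F_b$ is $O(n)$ on the complex ball $\|J\|<r_1$, and its $m$-derivatives are $O(1)$. The pair moments are the derivatives of $-G$ and $-F_b$ in $J_{ij}$, and they are $O(1)$ by (3).

The Bethe free energy is exact on forests. Therefore every monomial in the series of $G-F_b$ contains at least $g$ added edges. The Schwarz lemma along $\tau J$ gives the three bounds. ∎

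When the forest has no edges, $g$ is the girth. No bound on the degrees of the added graph is needed.

## 4 EXAMPLES

The following references satisfy the hypothesis of Theorem 1.

1. **Independent variables with any number of states.** Use one unit for each state. Up to an exponential factor, $Z(h,0)=\prod_i\sum_ap_{ia}e^{2h_{ia}}$, so $\rho=\pi/4$ works for all state probabilities.
2. **Determinantal processes and weighted spanning trees.** Up to an exponential factor, $Z(h,0)$ is $\det(\operatorname{diag}(e^{-2h})+L)$ with $L\succeq0$, or a reduced Laplacian determinant with edge weights multiplied by $e^{2h_e}$. For $|\operatorname{Im}h|_\infty<\pi/4$ these matrices have positive definite Hermitian part. So $\rho=\pi/4$ works for all real biases.
3. **Ferromagnets with weights of any strength and all biases at least $\rho$.** Their partition functions do not vanish when all biases have positive real part (Lee and Yang, 1952).
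4. **Forests of degree at most $\Delta\geq2$ with weights bounded by $w$, where $(\Delta-1)\tanh w<1$.** This includes chains with any bound $w$. The message map $u\mapsto\operatorname{artanh}(\tanh J_{ij}\tanh u)$ has derivative of modulus below $1/(\Delta-1)$, uniformly on a thin strip around the real axis. Biases with small imaginary parts therefore give messages with small imaginary parts, and $Z\ne0$. With bounded biases, $V_0^{-1}$ is the Hessian of the Bethe free energy and has bounded row sums, so section 3 applies.

Symmetry turns Theorem 1 into a plain zero-free theorem. If $\nu(x)=\nu(-x)$, then $m=0$ at $\psi=0$, so $Z(0,J)\ne0$ for all complex $\|J\|<c\rho^2$. In example 1 with uniform states, $m$ is the same for all states of a variable under Potts interactions. So the zero-field Potts partition function has no zeros in a spectral norm ball whose radius depends on neither $n$ nor the number of states.

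**Corollary 2** *Fix $\rho$. Suppose that for every real $\psi$ the distribution $\nu_\psi\propto\nu e^{\psi\cdot x}$ is $\rho$-zero-free, and that $Z(\psi,0)$ and the $\nu_\psi$-expectation of any product of units can be computed deterministically in polynomial time. For real $h$ and real $J$ with $\|J\|\le c'\rho^2$, where $c'>0$ is absolute, $\log Z(h,J)$ and all marginals can be computed deterministically to additive error $\varepsilon$ in $n^{O(\log(n/\varepsilon))}$ real operations.*

*Proof.* Theorem 1 now defines $\Phi$ and $m$ at every real $\psi$. Differentiating (2) gives $D_\psi m=(I+VJ)^{-1}V$. For small $c'$, the map $\psi\mapsto h+Jm(\psi,J)$ is therefore a Euclidean $\frac12$-contraction. Its fixed point lies within $\|J\|\sqrt n$ of $h$, and there (2) gives $\log Z$ and the marginals.

The Taylor coefficients of $m(\psi,\tau J)$ and $\Phi(\psi,\tau J)$ up to order $k$ are found recursively from (2). They use moments of $\nu_\psi$ of order at most $2k+1$, at cost $n^{O(k)}$. Truncation errors are $O(n2^{-k})$, and the contraction at most doubles them. Take both $k$ and the number of iterations to be $O(\log(n/\varepsilon))$. ∎

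Examples 1, 2 and 4 satisfy these assumptions.

## 5 DISCUSSION

Two different mechanisms can be combined in one network. The reference may be tractable because of signs, determinants or tree structure, while the added weights are small only through cancellation. The expansion then converges provided that mean fields, or marginals, are held fixed. Fixed marginals are the natural setting for learning, where they are supplied by the data.

The results have clear limits. The constant $c$ produced by the proof is far too small to be of numerical use, and we do not know its best value. Theorem 2 needs the extra hypothesis on $V_0^{-1}$, which excludes the hard constraints allowed in Theorem 1. If the reference is zero-free only near one bias vector, as in example 3, Theorem 1 describes the network with biases $\psi-Jm$ and does not cover all prescribed biases. Finally, on trees the Bethe free energy is analytic in the marginals for all real weights, even when zeros in the biases approach the real axis. Whether one can expand around such trees remains open.

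## A PROOF OF LEMMA 1

Let $P$ have $N$ variables. In this appendix $O(\cdot)$ hides only absolute constants, and $\eta_0\le20^{-4}$ is an absolute constant chosen last.

### A.1 A family of complex densities

Let $\tilde P$ be the multilinear form on $(\mathbb C^2)^N$ with $\tilde P((1,w_1),\dots,(1,w_N))=P(w)$. Put

$$e=(0,1),\qquad f_i=(1,w_i),\qquad v_i=y_if_i+k_ie,\qquad F_i=f_i+u_iv_i .$$

On $u\in\mathbb R^N$ consider the complex density

$$\pi(u)=e^{Q(u)}\tilde P(F_1,\dots,F_N),\qquad Q=-\tfrac12u^TAu+b\cdot u+\text{const}.$$

A *state* consists of $\eta\in[0,\eta_0]$, a complex symmetric matrix $B$, a vector $z\in\mathbb C^N$, and vectors $X_i=(\hat s_i,\hat\omega_i,\hat y_i,\hat k_i)\in\mathbb C^4$, subject to

$$\|B-I\|\le\tfrac1{10}-\eta^{1/4},\qquad|z|_\infty\le\tfrac12-\eta^{1/4},\qquad|X_i|\le1.\tag{5}$$

It determines the parameters of $\pi$ through

$$s=\eta^{1/2}\hat s,\quad\omega=\eta^{1/2}\hat\omega,\quad y=\eta\hat y,\quad k=\eta^{3/2}\hat k,\qquad A=B-\operatorname{diag}(s),\quad w=z+\omega .$$

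In particular $\|A-I\|\le\frac1{10}$ and $|w|_\infty\le\frac12$.

We choose $b$ so that $\int\pi\neq0$ and the normalized density has mean zero. Let $\Sigma$ be its covariance, which is the derivative of the mean in $b$. We define $b$ by continuation along the path

$$(B-\tau\operatorname{diag}(s),\;w,\;\tau^3v),\qquad0\le\tau\le1.\tag{6}$$

At $\tau=0$ the density is Gaussian and $b=0$. We continue as long as $\int\pi\ne0$ and $\Sigma$ is invertible. The set where the continuation reaches $\tau=1$ is open, and $b$ is holomorphic there in $(B,s,w,v)$. The point $\tau$ of the path is itself a state, with $\eta$ replaced by $\tau^2\eta$ and $z$ by $z+(1-\tau)\omega$.

A *test* is a pair $T=(q,M)$, where $q(u)$ is a polynomial of degree at most two and $M=(M_i)$ is a list of $2\times2$ matrices. Ignoring constant terms, set

$$\|T\|^2=|\nabla q(0)|^2+\|\nabla^2q\|_F^2+\sum_i\|M_i\|_F^2 .$$

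Let $\langle T\rangle$ and $H(T,T')$ be the first and second derivatives at $T=0$ of

$$\log\int e^{Q+q}\,\tilde P\big((I+M_1)F_1,\dots,(I+M_N)F_N\big)\,du.\tag{7}$$

On polynomials these are the mean and covariance.

**Lemma 2** *If $\eta_0$ is small enough, then $b$ is defined at every state, and*

$$\|H\|\le401,\qquad\|\Sigma-I\|\le\tfrac12.\tag{8}$$

First consider $\eta=0$. Then (7) is a Gaussian term in $q$ plus $\log\tilde P((I+M_i)f_i)$. The Gaussian term has Hessian of norm at most $\frac{10}9$, and $\|\Sigma-I\|\le\frac19$.

The function $\tilde P((I+M_i)f_i)$ is affine in each matrix entry. It is nonzero when all entries have modulus at most $\frac1{10}$, because the ratio of the two coordinates of $(I+M_i)f_i$ is then at most $0.65/0.85$. So each logarithmic derivative is at most 20 on the polydisc of radius $\frac1{20}$. By Cauchy's estimate, the Hessian has absolute row sums at most 400. (This way of bounding a covariance is familiar from Chen et al. (2021).) Hence

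$$\|H\|\le400,\qquad\|\Sigma-I\|\le\tfrac19\qquad\text{when }\eta=0.\tag{9}$$

### A.2 Responses

Assume (8) at a given state. Since $\partial_{u_i}^2\tilde P=0$, two integrations by parts give $b_i^2=A_{ii}-(A\Sigma A)_{ii}$. Thus $|b|_\infty=O(1)$.

We list the first-order response of $\langle T\rangle$ to perturbations at site $i$.

| Perturbation | Response of $\langle T\rangle$ |
|---|---|
| $\delta Q=u_i$ or $u_i^2$ | $H(T,u_i)$ or $H(T,u_i^2)$ |
| $\delta F_i=R_iF_i$ with $\Vert R_i\Vert=O(1)$ | $H(T,R_i)+\langle M_iR_i\rangle$ |
| $\delta F_i=v_i$ | $H(T,(Au)_i)-\partial_iq(0)$ |
| $\delta F_i=u_iv_i$ | $H(T,u_i(Au)_i-b_iu_i)-(\Sigma\nabla^2q)_{ii}$ |

The last two rows follow by integrating by parts in (7).

*In each row, the vector of responses indexed by $i$ has Euclidean norm $O(\|T\|)$.* This follows from (8) by pairing the vector with a unit vector. For the second row we also use that the integral in (7) is affine in $M_i$. Any test $R$ given by one matrix at one site therefore satisfies $\langle R\rangle^2=-H(R,R)$, so $|\langle M_iR_i\rangle|=O(\|M_i\|_F)$.

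The responses of $\log\int\pi$ to the last two perturbations are $-b_i$ and $(\Sigma A)_{ii}-1$. Both are $O(1)$.

### A.3 A random move

Fix a state with $\eta>0$ that satisfies (8). We define a diffusion with constant coefficients and use only its Itô differentials at time zero.

Each site has two independent complex Brownian motions $Z_i,Z_i'$, with $dZ\,d\bar Z=dt$ and $dZ^2=0$. Dropping the site index, put $\alpha=|\hat y|^2+|\hat k|^2$ and

$$\begin{aligned}
\beta&=-24\eta^{1/2}\hat y,&\sigma&=\eta^{1/2}\alpha,&\kappa&=-\overline{\hat s},\\
\beta'&=24\eta,&\gamma&=\eta^{1/2}\alpha\hat k,&\kappa'&=|\hat k|^2\hat y-\overline{\hat\omega}\hat k,
\end{aligned}$$

and $\lambda=\frac12\beta\sigma+\beta'\kappa'$. Note that $|\kappa|,|\kappa'|\le1$. Let

$$p_i=\tfrac12\sigma_iu_i^2+c_i\cdot u+d_i,\qquad p_i'=c_i'\cdot u+d_i',$$

with vectors $c_i,c_i'$ and scalars $d_i,d_i'$ to be chosen. The move is

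$$\begin{aligned}
dF_i={}&\beta_iv_i\,d\bar Z_i+\kappa_iu_iv_i\,dZ_i+(\gamma_ie+\kappa_i'u_iv_i)\,dZ_i'\\
&+\big[\lambda_iu_if_i-\beta'\gamma_iu_ie-\beta_ib_i\kappa_iu_iv_i-\beta_i(c_i\cdot u+d_i)v_i\big]dt,\\
dQ={}&\sum_i\big(p_i\,dZ_i+\beta_ib_i\,d\bar Z_i+p_i'\,dZ_i'+\beta'u_i\,d\bar Z_i'\big)\\
&-\sum_i\big(\beta_ib_ip_i+\beta'u_ip_i'+\lambda_iu_i\big)dt .
\end{aligned}\tag{10}$$

**The density has no drift.** Different $F_i$ are driven by independent noises, and $\tilde P$ is linear in each. The only Itô terms are therefore

$$\tfrac12(dQ)^2=\sum_i(\beta_ib_ip_i+\beta'u_ip_i')\,dt$$

and

$$dF_i\,dQ=\big[\lambda_iu_i^2v_i+\beta_i(c_i\cdot u+d_i)v_i+\beta_ib_i\kappa_iu_iv_i+\beta'\gamma_iu_ie\big]dt .$$

Since $u_i^2v_i+u_if_i=u_iF_i$, these cancel the drifts in (10) exactly. The cancellation holds for every multilinear form, so the integral in (7) has no drift for any fixed small $T$.

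**Normalization.** The $d\bar Z$ and $d\bar Z'$ terms of $d\int\pi$ vanish by A.2 and because the mean is zero. Choose $d_i,d_i'$ so that the $dZ$ and $dZ'$ terms vanish too. Then $d_i=O(1)$, and $\langle T\rangle$ and $H(T,T')+\langle T\rangle\langle T'\rangle$ have no drift.

**Steering the mean.** Let $d\bar u$ be the increment of the mean of $u$, and put

$$d\xi_j=d\bar u_j+\beta_j\,d\bar Z_j,\qquad\chi_j=\overline{\hat\omega_j}\hat k_j-\big(|\hat y_j|^2+2|\hat k_j|^2\big)\hat y_j .$$

The coefficients of $d\bar Z,d\bar Z'$ in $d\xi$ do not depend on $c,c'$. By A.2 they form a matrix $\Xi$ of norm $O(\eta^{1/2})$.

Changing $c_i$ changes the $dZ_i$ coefficient of $d\bar u$ through the invertible matrix $\Sigma$, and likewise for $c_i'$. Choose $c,c'$ so that the coefficients of $dZ,dZ'$ in $d\xi$ form the matrix $-\Theta\overline\Xi$. Here $\Theta=\operatorname{diag}(\overline{\chi_j}/\chi_j)$, with entry 1 if $\chi_j=0$. Then

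$$\operatorname{Re}(\chi_j\,d\xi_j)=0\quad\text{for every }j.\tag{11}$$

The matrices with columns $c_i$ and $c_i'$ have norm $O(1)$ by A.2. The only term that needs comment is $\gamma_ie$. It vanishes if $k_i=0$. Otherwise it equals $R_iF_i$, where $R_if_i=\gamma_ie$ and $R_iv_i=0$, and $\|R_i\|\le|\gamma_i/k_i|\,|v_i|=O(1)$.

It follows that in $d\langle T\rangle$ the coefficients of $dZ,dZ'$ have Euclidean norm $O(\|T\|)$, while those of $d\bar Z,d\bar Z'$ have norm $O(\eta^{1/2}\|T\|)$. Only mixed products survive in $d\langle T\rangle\,d\langle T'\rangle$, so

$$\text{drift of }H(T,T')=O(\eta^{1/2})\,\|T\|\,\|T'\|.\tag{12}$$

### A.4 The move respects the constraints

The term $-\beta_i(c_i\cdot u)v_i\,dt$ in (10) changes the linear form on which $F_i$ depends. Let $L$ have rows $\beta_ic_i$, so that $\|L\|=O(\eta^{1/2})$. We return to the form of A.1 by passing to the variable $(I-L\,dt)(u-d\bar u)$ and rescaling each $F_i$ so that $f_i$ has first coordinate 1. Gaussian decay justifies this small complex change of variables. The new density has mean zero, so by local uniqueness its $b$ lies on our branch.

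We rewrite the tests in the new variable as well. The mean has no drift, and its noise matrix has norm $O(\eta^{1/2})$. Therefore

$$\text{drift of }\|T\|^2=O(\eta^{1/2})\,\|T\|^2.\tag{13}$$

Complete the move by setting

$$d\eta=-\eta\,dt,\qquad ds_i=\sigma_i\,dZ_i-24s_i\,dt,\qquad dz_i=24\omega_i\,dt .$$

By (10), $dA=-\operatorname{diag}(\sigma_i\,dZ_i)+O(\eta^{1/2})dt$ in spectral norm. So $B$ and $z$ have no noise, and their drifts are $O(\eta^{1/2})$ in the norms of (5). For small $\eta_0$ this is less than the rate $\frac14\eta^{1/4}$ at which the first two constraints in (5) relax.

For the third constraint, fix a site and write $dD=\kappa\,dZ+\kappa'dZ'$. Before rescaling,

$$df=v\,\big(d\xi+O(\eta^{1/2})dt\big)+\gamma e\,dZ',\qquad dv=v\,dD+(\lambda f-\beta'\gamma e-\beta b\kappa v)\,dt .$$

In components, $w=f^1/f^0$, $y=v^0/f^0$ and $k=\det(f,v)/(f^0)^2$. Itô's formula gives, up to drifts of size $O(\eta^{1/2})$,

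$$\begin{aligned}
d\hat s&=\alpha\,dZ+(\tfrac12-24)\hat s\,dt,\\
d\hat\omega&=\alpha\hat k\,dZ'+\eta\hat k\,d\xi+(\tfrac12-24)\hat\omega\,dt,\\
d\hat y&=\hat y\,dD-\eta\hat y^2d\xi+(\hat y-12\alpha\hat y+24\kappa')\,dt,\\
d\hat k&=\hat k\,dD-\alpha\hat k\hat y\,dZ'-2\eta\hat y\hat k\,d\xi+(\tfrac32-24\alpha)\hat k\,dt .
\end{aligned}$$

The noise in $|X|^2$ is

$$2\operatorname{Re}\Big[\alpha(\overline{\hat s}+\kappa)\,dZ+\alpha\big(\overline{\hat\omega}\hat k-|\hat k|^2\hat y+\kappa'\big)dZ'+\eta\chi\,d\xi\Big].$$

It vanishes by the choice of $\kappa,\kappa'$ and by (11).

Now suppose $|X|=1$, so that $|\hat s|^2+|\hat\omega|^2=1-\alpha$. The squared noise coefficients contribute at most $7+O(\eta^{1/2})$ to the drift of $|X|^2$. The terms $\frac12\hat s,\frac12\hat\omega,\hat y,\frac32\hat k$ contribute at most 3. The remaining terms contribute at most

$$\begin{aligned}
&24\Big[-2(1-\alpha)-|\hat y|^4-2|\hat k|^4-|\hat y|^2|\hat k|^2+2|\hat y||\hat k||\hat\omega|\Big]\\
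&\qquad\le-24\big[(1-\alpha)+\tfrac12\alpha^2\big]\le-12 .
\end{aligned}$$

So on the unit sphere the noise is tangent, and $|X|^2$ has strictly negative drift once $\eta_0$ is small.

### A.5 A maximum principle

Suppose that $b$ is defined and (8) holds at all states with $\eta\le\eta_*$. We claim that on this compact set

$$\|H\|\le400+\eta^{1/4},\qquad\|\Sigma-I\|\le\tfrac19+\eta^{1/4}.\tag{14}$$

Let $\ell$ be the maximum of $\|H\|-\eta^{1/4}$, and suppose that it is attained with $\eta>0$. The function

$$\Psi=\operatorname{Re}H(T,T')-\tfrac12(\ell+\eta^{1/4})\big(\|T\|^2+\|T'\|^2\big)$$

of the state and the two tests is nonpositive. It vanishes at the maximizing state for suitable unit tests. By (12) and (13), its drift there is $\frac14\eta^{1/4}+O(\eta^{1/2})>0$.

This is impossible at a maximum. To see it, let $a_0$ be the drift vector of the state and tests, and let $a_l$ be their noise vectors with respect to real Brownian motions. Put $a=\sum_l\pm a_l$ with independent random signs, and take the step

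$$\sqrt t\,a+t(a_0+\zeta).$$

The correction $\zeta$ has $X_i$-component $-\frac12\big(|a^{(i)}|^2-\mathbf E|a^{(i)}|^2\big)X_i$, where $a^{(i)}$ is the $X_i$-component of $a$. Its other components are zero, and it has mean zero.

If $|X_i|=1$, then for every choice of signs the step changes $|X_i|^2$ by $t$ times its drift, plus $o(t)$. By A.4, all constraints therefore hold for small $t$. But the expected change in $\Psi$ is $t$ times its drift, plus $o(t)$, which is positive.

So the maximum is attained at $\eta=0$, and (9) gives the first bound. For the second, repeat the argument with linear tests $g\cdot u$, $g'\cdot u$ and the form $g^T(\Sigma-I)g'$. The extra term $g\cdot g'$ has drift $O(\eta^{1/2})$, since $\|L\|=O(\eta^{1/2})$.

### A.6 Proof of Lemma 2

Let $\eta_*\le\eta_0$ be the supremum of the levels up to which Lemma 2 holds. By (9) and compactness, $\eta_*>0$.

Take a state with $\eta=\eta_*$ and follow (6), with the constant in $Q$ set to zero. For $\tau<1$ the bounds (8) hold, so $b$ is bounded. By A.2, $\log\int\pi$ has bounded derivative for $\frac12\le\tau<1$; the change in $b$ does not contribute because the mean is zero.

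At any limit point of $b$ as $\tau\to1$, the integral is therefore nonzero, the mean is zero and (8) holds. The implicit function theorem extends the branch to $\tau=1$. Now (14) applies and gives (8) with room to spare. By compactness and openness, Lemma 2 holds beyond $\eta_*$ unless $\eta_*=\eta_0$. ∎

### A.7 Proof of Lemma 1

Take $\eta=\eta_0$ and $X_i=(0,0,0,1)$ for all $i$. Write $k=\eta_0^{3/2}$ and $B^{-1}=I+E/k^2$. This is a state whenever $\|E\|<k^2/21$ and $|z|_\infty<0.45$. Since $\partial_a^2P=0$, Gaussian integration gives

$$\int\pi\;\propto\;e^{\frac12b^TB^{-1}b}\,P_E(z+kB^{-1}b).$$

Let $\mu$ and $\mathcal H$ be the gradient and Hessian of $\log P_E$ at this point. Mean zero says that $b=-k\mu$, so the point is $z-k^2\mu-E\mu$. Also $\Sigma=B^{-1}+k^2B^{-1}\mathcal HB^{-1}$, so $\|\mathcal H\|=O(k^{-2})$.

Since $|k^2\mu|_\infty=k|b|_\infty=O(k)$, Cauchy's estimate shows that $z\mapsto w+k^2\mu(z,E)$ is a contraction of $|z|_\infty\le\frac13$ whenever $|w|_\infty<\frac14$. Its fixed point is holomorphic in $(w,E)$, and the point of evaluation becomes $w-E\mu$. As $k$ is an absolute constant, the lemma follows. ∎

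## B PROOF OF THEOREM 1

Let $P_0(t)=\mathbf E_\nu\prod_i(1+t_ix_i)$. Then $Z(h,0)=P_0(\tanh h)\prod_i\cosh h_i$, so $P_0\ne0$ for $|t|_\infty<\rho/2$.

We replace each unit by many multi-affine variables. For $-M\le a<M$ put

$$\zeta_a=\frac{\sqrt{-1}}{\pi(a+\frac12)},\qquad\lambda_a=\frac{K_0|\zeta_a|^{2/3}}{\rho},\qquad K_0=2+4\sum_{a\in\mathbb Z}|\zeta_a|^{4/3}.$$

Define

$$f_{ia}=1+\frac{\zeta_a}{\lambda_a}w_{ia},\qquad t_i=\sum_a\frac{\zeta_a}{f_{ia}},\qquad P(w)=P_0(t)\prod_{i,a}f_{ia}.$$

This $P$ is a multi-affine polynomial. For $|w|_\infty<1$ we have $|f_{ia}-1|\le\frac12$. Since $\sum_a\zeta_a=0$,

$$|t_i|\le2\sum_a|\zeta_a|^2/\lambda_a<\rho/2 .$$

So $P$ satisfies the hypothesis of Lemma 1.

Let $(\Lambda h)_{ia}=\lambda_ah_i$. Then $\|\Lambda\|^2=O(\rho^{-2})$ and $\lambda_a\le K_0/\rho$, uniformly in $M$. With $c_M(u)=\prod_a(1+\zeta_au)$,

$$P(\Lambda h)=\mathbf E_\nu\prod_i\big(c_M(h_i)+x_ic_M'(h_i)\big).$$

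By Euler's product, $c_M\to\cosh$ and $c_M'\to\sinh$, with $|c_M(u)|+|c_M'(u)|\le e^{|u|}$.

Put $E=\Lambda J\Lambda^T$ and $Z_M(h,J)=P_E(\Lambda h)$. Factor $J=SS^T$ over $\mathbb C$. Then $Z_M$ is the average of $P(\Lambda(h+Sg))$ over a standard Gaussian vector $g$, so $Z_M\to Z$ locally uniformly.

For small absolute $c$, Lemma 1 applies with $w=\Lambda\psi$ throughout the domain of Theorem 1. Set $m=\Lambda^T\mu$ and $h=\psi-Jm$, so that $\Lambda h=w-E\mu$. At this $h$,

$$Z_M\ne0,\qquad\nabla\log Z_M=m,\qquad\|V_M\|=O(\rho^{-2}),\quad\text{where }V_M=\nabla^2\log Z_M .$$

The domain is convex, so $\Phi_M=\log Z_M(h,J)+\frac12m^TJm$ is holomorphic; we normalize it by $\Phi_M(0,0)=0$. The expression $\log Z_M(\psi-Jm,J)+\frac12m^TJm$ is stationary in $m$. Together with the heat equation for $Z_M$, this gives

$$\nabla_\psi\Phi_M=m,\qquad\frac d{d\tau}\Phi_M(\psi,\tau J)=\tfrac12\operatorname{tr}(JV_M).$$

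Hence $|\Phi_M(\psi,J)-\Phi_M(\psi,0)|=O(n)$, uniformly in $M$. Also $\Phi_M(\psi,0)\to\log Z(\psi,0)$ locally uniformly.

By Montel's theorem, a subsequence of $\Phi_M$ converges locally uniformly with its derivatives. The limit satisfies (2) and the bounds on $V$ and $\Phi$ in (3). Finally $x_i^2=1$ gives $m_i^2=1-V_{ii}$, which is the bound on $m$. ∎
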